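# Fingerprinting and Group Testing with Few Coins: Tight Bounds for Worst-Case Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much randomness a binary collusion channel needs to be a worst case. We work with bias-based codes and with channels that satisfy the marking assumption, are the same in all positions, and depend only on the number of ones among the $c$ colluders. If the channel is known and its probabilities are multiples of $1/m$, we find the smallest simple and joint capacities up to a factor $1+o(1)$ as $c\to\infty$, for every $m=m(c)$.

For deterministic channels the smallest simple capacity is about $0.42/c^{3/2}$ bits. The unrestricted value $0.72/c^2$ is reached against simple decoders if and only if $m/\sqrt c\to\infty$, and against joint decoders if and only if $m\ge(2/e-o(1))c$.

For unknown deterministic channels, the simple and joint capacities have orders $c^{-2}$ and $c^{-3/2}$. Finally, without any restriction on randomness, the largest ratio between the joint and simple capacities of a known channel is asymptotically $2c\ln2$.

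## I. Introduction

### A. Fingerprinting

A distributor marks each copy of some content with a binary code word, and $c$ pirates mix their copies to avoid being traced. Laarhoven [1] compared the capacities of five standard attacks. The four weak ones (all-1, majority voting, minority voting and coin-flip) have capacities of order $1/c$, and use at most one coin per position. The strong one, the interleaving attack, has capacities of order $1/c^2$ and makes a random choice among $c$ pirates.

This suggests a question: *how many coins does a strong attack need?* For zero coins and joint decoders the answer is in [1, Lemma 1]: all deterministic attacks have joint capacity exactly $1/c$ bits. We determine what happens for simple decoders, and for any number of coins.

### B. Group testing

In group testing the channel describes a test applied to a pool of items, $c$ of which are defective in the whole population. Deterministic channels are noiseless tests. In the noiseless models solved in [1], deciding on each item separately costs only a constant factor in the number of tests. Here the question is how large this cost can be for other noiseless tests.

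### C. Model

We use the model of [1].

*1) Encoder:* There are $n$ users and $\ell$ positions. In each position a bias $p$ is drawn from a distribution $f_P$, and every user independently receives a 1 with probability $p$.

*2) Collusion channel:* Let $X_1,\dots,X_c$ be the colluders' symbols in a position and $Z$ their sum. The output $Y$ equals 1 with probability $\theta_Z$. The set of all $\theta\in[0,1]^{c+1}$ satisfying the marking assumption $\theta_0=0$, $\theta_c=1$ [2] is denoted by $\mathcal P_{\rm mark}$. We put
$$\mathcal P_m=\{\theta\in\mathcal P_{\rm mark}: m\theta_z\in\mathbb Z\text{ for all }z\}.$$
Thus $\mathcal P_1$ consists of the deterministic attacks, and $\mathcal P_{2^b}$ of those that can be run with $b$ fair coins per position. It matters that $\theta$ is the same in all positions and sees only $Z$. Otherwise the pirates could imitate interleaving without coins, by taking turns.

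*3) Decoder:* The payoffs for simple and joint decoders are
$$I^s(p,\theta)=I(X_1;Y\mid P=p),\qquad I^j(p,\theta)=\tfrac1cI(Z;Y\mid P=p).$$
Since the $X_i$ are independent given $p$, we have $I^s\le I^j$. For either decoder, the capacities for a known attack and for an unknown attack from a class $\mathcal P$ are
$$C(\theta)=\max_pI(p,\theta),\qquad C(\mathcal P)=\max_{f_P}\min_{\theta\in\mathcal P}\mathbb E_PI(P,\theta).$$
We measure information in nats, except in Table I. For fixed $c$ and $n\to\infty$, a capacity $C$ then corresponds to a code length $\ell\sim(\ln n)/C$ [5], [6].

### D. Related work

Tardos [3] showed that the optimal code length is quadratic in $c$. The capacity game was developed in [4]–[6], and Huang and Moulin [5] obtained the asymptotic value $1/(2c^2)$ for $\mathcal P_{\rm mark}$. Furon and Pérez-Freire [7] studied worst-case attacks in several convex classes. The classes $\mathcal P_m$ are not convex, and we know of no earlier treatment of them beyond the examples and the lemma in [1]. Those results place the smallest simple capacity of a deterministic attack somewhere between the orders $c^{-2}$ and $c^{-1}$.

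In group testing, simple decoding goes back to Malyutov and Mateev [8] and was extended to growing $c$ by Scarlett and Cevher [9]. Cheng, Jaggi and Zhou [10] compared it with optimal decoding for monotone test functions. We do not assume monotonicity.

We borrow two ideas. Lemma 2 is a form of the arcsine argument of [5]. Our attacks against simple decoders use sigma-delta quantization, which Güntürk and Li [11] applied to polynomials in Bernstein form. Their error bounds are additive and the higher-order ones require the function to stay away from its extreme values. Our constants are decided where the output probability is close to 0 or 1, so a different analysis is needed there.

### E. Contributions and outline

Section II treats simple capacities and Section III joint capacities. Table I summarizes the results. We close with a discussion (Section IV) and open problems (Section V).

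**Table I.** Asymptotics of $\min_{\theta\in\mathcal P_m}C(\theta)$, in bits, with $L$ as in Proposition 1. The last row gives $C(\mathcal P_1)$. The entry $1/c$ is from [1].

| Attacks | Simple | Joint |
|---|---|---|
| $m=1$ | $0.42/c^{3/2}$ | $1/c$ |
| $m=2$ | $0.21/c^{3/2}$ | $0.32/c$ |
| $1\ll m\ll\sqrt c$ | $0.42/(mc^{3/2})$ | $0.53/(mc)$ |
| $m=\Theta(\sqrt c)$ | $0.72L^2/c^2$ | $0.53/(mc)$ |
| $\sqrt c\ll m\le 2c/e$ | $0.72/c^2$ | $0.53/(mc)$ |
| $m\ge2c/e$ | $0.72/c^2$ | $0.72/c^2$ |
| $m=1$, attack unknown | $\Theta(c^{-2})$ | $\Theta(c^{-3/2})$ |

## II. Simple capacities

Let $h$ be the binary entropy, $d(\cdot\|\cdot)$ the binary divergence, and $\phi$ the standard normal density. Write
$$q=1-p,\quad\sigma^2=cpq,\quad b_z=\mathbb P(Z=z),\quad t_z=\frac{z-cp}\sigma,\quad T=t_Z,\quad f_z=t_zb_z.$$
We often replace $p$ by the angle $\tau(p)=2\arcsin\sqrt p\in[0,\pi]$, for which $\sigma=\frac12\sqrt c\sin\tau$. The arcsine distribution is uniform in $\tau$. The two quantities that govern the payoff are
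$$a=\mathbb E\theta_Z,\qquad D=\mathbb E[T\theta_Z].$$
Let $a_x=\mathbb P(Y=1\mid X_1=x)$ and $\Delta=a_1-a_0$. Differentiating $a$ gives $da/dp=c\Delta$ (see [7, Prop. 1]), and
$$I^s=p\,d(a+q\Delta\|a)+q\,d(a-p\Delta\|a),\qquad\Delta=\frac D\sigma,\qquad\frac{da}{d\tau}=\sqrt c\,D.\tag{1}$$
For some $\xi$ between $x$ and $r$, we have
$$d(x\|r)=\frac{(x-r)^2}{2\xi(1-\xi)},\qquad\text{and also}\qquad d(x\|r)\le\frac{(x-r)^2}{r(1-r)}.\tag{2}$$
Since $pq\Delta^2=D^2/c$, it follows that
$$\frac{D^2}{2c\min\{\frac14,\,a(1-a)+|\Delta|\}}\le I^s\le\frac{D^2}{c\,a(1-a)},\tag{3}$$
$$I^s=\frac{(1+o(1))D^2}{2c\,a(1-a)}\quad\text{if }\Delta=o(a(1-a)).\tag{4}$$

The letter $K$ denotes constants that may change from line to line, and $\nabla$ is the forward difference in $z$. For $p$ in a compact subset of $(0,1)$ we use the standard estimates $\sigma b_z-\phi(t_z)\to0$, uniformly in $z$, and
$$b_z\le Kc^{-1/2}e^{-2|t_z|},\qquad|\nabla^ib_z|+|\nabla^if_z|\le Kc^{-(i+1)/2}e^{-|t_z|}\quad(i=0,1,2).\tag{5}$$
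These follow from Stirling's formula and the identity $b_z-b_{z-1}=b^+_z\,\frac{(c+1)p-z}{(c+1)pq}$, where $b^+$ is the binomial law with $c+1$ trials.

The *mirror* of $\theta$ is the attack $z\mapsto1-\theta_{c-z}$. Its payoffs at $1-p$ equal those of $\theta$ at $p$. All limits are for $c\to\infty$, and we pass to subsequences freely.

### A. Known attacks

Let $\kappa=4\phi(\sqrt2)=4/(e\sqrt{2\pi})\approx0.587$.

**Proposition 1.** *Let $m=m(c)$ be any sequence of positive integers, and let $L>1$ be the unique solution of*
$$L^2\cos\frac{\pi}{2L}=\frac{\kappa\sqrt c}{m}.$$
*Then*
$$\min_{\theta\in\mathcal P_m}C^s(\theta)\sim\frac{L^2}{2c^2}.$$
*In particular, the minimum is asymptotic to $\kappa/(2mc^{3/2})$ if $m=o(\sqrt c)$. It is asymptotic to $1/(2c^2)$ if and only if $m/\sqrt c\to\infty$.*

The equation for $L$ balances two costs. The first nonzero entry of $\theta$ is best hidden near $c/2$, where $Z$ has the largest variance. But the later it comes, the faster $a$ must climb from 0 to 1.

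#### 1) Lower bound

We bound the two costs separately. Write $M^2=2c^2C^s(\theta)$.

**Lemma 1.** *Let $\theta\in\mathcal P_m$ have its first nonzero entry at $k\le(c+1)/2$. If $k$ is bounded, then $M^2=\Omega(c/m)$. If $k\to\infty$, then*
$$M^2\ge(1-o(1))\frac{\kappa\sqrt c}{m\sin\tau(k/c)}.$$

*Proof.* Take $p<k/c$ and put $r=t_k/\sigma$. Since $\theta_z=0$ for $z<k$, we have $\Delta\ge ra$ and $a\ge b_k/m$. In (2) we have $\xi(1-\xi)\le a+\Delta$ for both terms of (1). Hence
$$M^2\ge\frac{c^2pq\Delta^2}{a+\Delta}\ge\frac{c^2pq\,r^2a}{1+r}\ge\frac{c\,t_k^2b_k}{m(1+r)}.$$
For constant $k$ take $p=k/(2c)$, so that $t_k$, $b_k$ and $r$ have positive finite limits. For $k\to\infty$ choose $p$ with $t_k=\sqrt2$. Then $\sigma\sim\frac12\sqrt c\sin\tau(k/c)\to\infty$, so $r\to0$ and $b_k\sim\phi(\sqrt2)/\sigma$. ∎

**Lemma 2.** *Let $\theta\in\mathcal P_{\rm mark}$. Then $M\ge1-o(1)$. Moreover, if $M=o(\sqrt c)$ and $p_1,p_2\in[\frac1c,1-\frac1c]$ satisfy $a(p_1)\to0$ and $a(p_2)\to1$, then*
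$$M\,|\tau(p_2)-\tau(p_1)|\ge\pi-o(1).$$

*Proof.* We may assume $M=o(\sqrt c)$. By (3), $|D|\le M/(2\sqrt c)$. On $[\frac1c,1-\frac1c]$ we have $\sigma\ge\frac12$, so $|\Delta|\le\eta:=M/\sqrt c$. Using (3) again gives
$$|da/d\tau|\le M\sqrt{a(1-a)+\eta}.$$
The second claim follows by integration, since $\eta\to0$ and $\int_0^1da/\sqrt{a(1-a)}=\pi$.

We also have $|da/d\tau|\le M/2$ everywhere, so $a(\frac1c)\to0$ and $a(1-\frac1c)\to1$. Taking these two points gives the first claim. ∎

*Proof of the lower bound in Proposition 1.* Let $k$ and $k'$ be the first nonzero positions of $\theta$ and of its mirror. We may assume $k\le k'$. Then $\theta_z=1$ for $z>c-k$, and so $k\le(c+1)/2$.

Suppose that $m/\sqrt c\to\mu\in[0,\infty]$. If $\mu=\infty$, then $L\to1$ and Lemma 2 applies. If $\mu=0$, then $L^2\sim\kappa\sqrt c/m$ and Lemma 1 applies.

Otherwise we may assume $M\to M_0<\infty$ and $k/c\to\alpha\le\frac12$. Lemma 1 gives $\alpha>0$ and $M_0^2\sin\tau(\alpha)\ge\kappa/\mu$. By Chebyshev's inequality, Lemma 2 applies to $p_1=k/c-c^{-1/4}$ and $p_2=1-p_1$. It gives $M_0(\pi-2\tau(\alpha))\ge\pi$, and hence $\sin\tau(\alpha)\le\cos\frac\pi{2M_0}$. Therefore $M_0^2\cos\frac\pi{2M_0}\ge\kappa/\mu$, which means $M_0\ge\lim L$. ∎

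#### 2) A smooth profile

Our attacks are roundings of one smooth profile. Fix $\varepsilon\in(0,1)$, on which the constants $K$ may depend. Choose a $C^1$ function $\Psi:\mathbb R\to[0,\pi]$ with
$$\Psi=0\text{ on }(-\infty,-\tfrac\pi2],\qquad\Psi(-s)=\pi-\Psi(s),\qquad0\le\Psi'\le1+\varepsilon.$$
For $1+\varepsilon\le\Lambda=o(\sqrt c)$, define
$$y(p)=\sin^2\left(\tfrac12\Psi\big(\Lambda(\tau(p)-\tfrac\pi2)\big)\right),\qquad y_z=y(z/c).$$
This profile is its own mirror, and it vanishes for $\tau\le\tau_0:=\frac\pi2(1-\frac1\Lambda)$. So $y_z=0$ for $z\le2\delta c$, where $\delta=\delta(\varepsilon)>0$. If $\theta$ vanishes there too, then for $p\le\delta$ both payoffs are at most $h(a)$, which is exponentially small. By mirroring, it will therefore suffice to consider sequences $p\in[\delta,\frac12]$.

For such $p$, write $y=y(p)\le\frac12$, $W=\sqrt c/\Lambda$ and $\gamma=\Psi'(\Lambda(\tau(p)-\frac\pi2))$. We say that a statement holds *locally* if it holds uniformly for $|t_z|\le R$, for each fixed $R$.

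Locally $\tau(z/c)-\tau(p)=(t_z+o(1))/\sqrt c$, and this difference is $O(|t_z|/\sqrt c)$ for all $z$. As $\sin(\Psi/2)$ has a bounded, uniformly continuous derivative,
$$\sqrt{y_z}-\sqrt y=\frac{\gamma\sqrt{1-y}\,t_z+o(1)}{2W}\ \text{ locally},\qquad|\sqrt{y_z}-\sqrt y|\le\frac{K|t_z|}W\ \text{ always}.\tag{6}$$
If $W^2y\to\infty$, this gives
$$y_z-y=\frac{\sqrt y}W\left(\gamma\sqrt{1-y}\,t_z+o(1)\right)\ \text{ locally},\qquad|y_z-y|\le\frac{K\sqrt y}W(1+t_z^2)\ \text{ always}.\tag{7}$$
Finally, $\Psi\ge0$ and $\Psi'$ is uniformly continuous, so
$$y\to0\quad\text{implies}\quad\gamma\to0.\tag{8}$$

#### 3) Upper bound

Where the profile is very small, its rounding will consist of isolated, nearly equidistant spikes. The next lemma shows that such a comb leaks no more than one spike does.

**Lemma 3.** *Let $\mathcal A\subset\mathbb R$ be a single point or a two-sided arithmetic progression. Put $A=\sum_{t\in\mathcal A}\phi(t)$ and $B=\sum_{t\in\mathcal A}t\phi(t)$. Then $B^2/A\le\kappa/2$.*

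*Proof.* Let $v(t)=t\phi(t)$. For a single point, $v(t)^2/\phi(t)=t^2\phi(t)\le2\phi(\sqrt2)=\kappa/2$. Otherwise, after a reflection, $\mathcal A=x+s\mathbb Z$ with $0\le x\le s/2$.

Suppose $s\ge2$. The function $v$ is odd and decreases on $[1,\infty)$. Pairing $x+js$ with $x-js$ for $j\ge1$ gives $B\le v(x)$. Pairing $x+js$ with $x-(j+1)s$ for $j\ge1$ gives $B\ge v(x)+v(x-s)\ge v(x-s)$. So $|B|\le|v(t)|$ for some $t\in\mathcal A$. As $A\ge\phi(t)$, the single-point bound applies.

Suppose $s<2$, and put $w=e^{-2\pi^2/s^2}<0.008$. Poisson summation gives
$$A=\frac1s\Big(1+2\sum_{j\ge1}w^{j^2}\cos\frac{2\pi jx}s\Big),\qquad B=-\frac{\partial A}{\partial x}.$$
Hence $A\ge0.98/s$ and $|B|\le13w/s^2$. Since $w^2/s^3$ increases on $(0,2]$, we get $B^2/A\le173e^{-\pi^2}/8<0.002$. ∎

*Proof of the upper bound in Proposition 1.* Take $\Lambda=\max\{L,1+\varepsilon\}=O(c^{1/4})$. For any offset $\beta\in\mathbb R$, define the *sigma-delta attack*
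$$S_z=\beta+m\sum_{i=0}^zy_i,\qquad\theta_z=\frac{\lfloor S_z\rfloor-\lfloor S_{z-1}\rfloor}m.\tag{9}$$
Here $m\theta_z$ is $\lfloor my_z\rfloor$ or $\lceil my_z\rceil$, so $\theta\in\mathcal P_m$. The mirror of $\theta$ is obtained by applying (9) to the mirrored profile with offset $S_c$. It thus suffices to prove, for arbitrary offsets and $p\in[\delta,\frac12]$, that
$$\limsup\ 2c^2I^s/\Lambda^2\le(1+\varepsilon)^2.\tag{10}$$
Letting $\varepsilon\to0$ then finishes the proof.

Put
$$Q=\frac{W^2D^2}{a(1-a)},\qquad\lambda=\frac{W^2}{m\sigma}.$$
By (3) and (4), $2c^2I^s/\Lambda^2$ is at most $2Q$, and it is $(1+o(1))Q$ if $\Delta=o(a(1-a))$. Since $\kappa\sqrt c/m\le\Lambda^2\cos\frac\pi{2\Lambda}=\Lambda^2\sin\tau_0$, we have
$$\frac{\kappa\lambda}2\le\frac{\sin\tau_0}{\sin\tau(p)}.\tag{11}$$
In particular $\lambda$ is bounded. With $\{\cdot\}$ denoting the fractional part, $m(\theta_z-y_z)=\{S_{z-1}\}-\{S_z\}$. Summation by parts and (5) give
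$$|a-\mathbb Ey_Z|+|D-\mathbb E[Ty_Z]|\le\frac K{m\sqrt c},\tag{12}$$
and the right side is $O(W^{-2})$. We may assume $\lambda\to\lambda_0$ and $W^2y\to\rho\in[0,\infty]$.

*Case $\rho=\infty$.* By (7), (12) and dominated convergence,
$$a\sim y,\qquad D=\frac{\sqrt y}W\left(\gamma\sqrt{1-y}+o(1)\right).$$
So $\Delta=o(a(1-a))$ and $Q=\gamma^2+o(1)$, which proves (10).

*Case $\rho<\infty$.* Now $y\to0$. By (6) and (8), $W^2y_z\to\rho$ locally, and $W^2y_z\le K(1+t_z^2)$ always. Let $\nu_c$ be the measure that puts mass
$$W^2\theta_z/\sigma=\lambda(\lfloor S_z\rfloor-\lfloor S_{z-1}\rfloor)$$
at each point $t_z$. It gives mass at most $K(1+j^2)$ to $[j,j+1]$, so we may assume that it converges vaguely to a measure $\nu$. By (5),
$$W^2\,\mathbb E[T^i\theta_Z]\to\int t^i\phi(t)\,d\nu(t)\qquad(i=0,1,2).$$

If $\nu=0$, the Cauchy–Schwarz inequality $D^2\le a\,\mathbb E[T^2\theta_Z]$ gives $Q\to0$. If $\nu\ne0$, then $\Delta=o(a)$ and
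$$Q\to\Big(\int t\phi\,d\nu\Big)^2\Big/\int\phi\,d\nu.$$
To identify $\nu$, note that locally $\lambda(S_z-S_{z'})=\rho(t_z-t_{z'})+o(1)$. There are three possibilities.

- If $\lambda_0=0$, then $\nu$ is $\rho$ times Lebesgue measure, and $Q\to0$.
- If $\lambda_0>0$ and $\rho>0$, then $S_z$ is asymptotically affine in $t_z$. So $\nu$ has atoms of mass $\lambda_0$ on a progression of step $\lambda_0/\rho$.
- If $\lambda_0>0$ and $\rho=0$, then $S_z$ eventually crosses at most one integer on each bounded range of $t_z$. So $\nu$ is one atom of mass $\lambda_0$.

In the last two cases Lemma 3 gives $\lim Q\le\kappa\lambda_0/2$. Since $\nu\ne0$, some $z$ with bounded $t_z$ has $y_z>0$. Hence $\tau_0-o(1)\le\tau(p)\le\pi/2$, and (11) gives $\kappa\lambda_0/2\le1$. This proves (10). ∎

### B. Unknown attacks

The proof of Lemma 1 places the bias next to the first nonzero entry of $\theta$. A distributor who does not know the attack cannot do this, and then the pirates need no coins to force a quadratic code length.

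**Proposition 2.** *We have $C^s(\mathcal P_1)=\Theta(c^{-2})$. The same holds for $C^s(\mathcal P_m)$, uniformly in $m$.*

*Proof.* For the arcsine encoder and any $\theta\in\mathcal P_{\rm mark}$, (1) and (3) give the known bound
$$\mathbb E_PI^s\ge\frac2{\pi c^2}\int_0^\pi\Big(\frac{da}{d\tau}\Big)^2d\tau\ge\frac2{\pi^2c^2}.$$
As $\mathcal P_1\subseteq\mathcal P_m$, it remains to bound $C^s(\mathcal P_1)$ from above.

*The attacks.* Let $N=\lfloor c/4\rfloor$. Define a nondecreasing sequence by $g_i=0$ for $i\le0$, by
$$g_i=\frac{e_i}{2e_N},\qquad e_i=\frac{(1+i/\sqrt c)^{1/2}}{\sqrt c}+\frac{i^2}{N^2}\qquad(1\le i\le N),$$
and by $g_{2N-i}=1-g_i$. For each integer $u$ with $c/8\le u\le7c/8-2N$, apply (9) with $m=1$ to the profile $y_z=g_{z-u}$. Mirroring replaces $u$ by $c-2N-u$ and changes the offset.

We claim that for all offsets and all $p\le(u+N)/c$,
$$c^2I^s\le K\left(1+\sqrt c\,(1+|x|)^{-3/2}\right),\qquad x=\frac{cp-u}{\sqrt c}.\tag{13}$$
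For larger $p$, mirroring gives the same bound with $x=(u+2N-cp)/\sqrt c$. Averaging over the $\Theta(c)$ values of $u$ then yields $O(c^{-2})$ for each $p$. So against every encoder some $u$ has payoff $O(c^{-2})$.

To prove (13) we may assume $p\ge1/16$, since otherwise $h(a)$ is exponentially small. We have $y_z\le\frac12$ for $z\le cp$. So (12), which holds for any profile, gives $1-a\ge\frac15$, and thus $c^2I^s\le5cD^2/a$. We also note that
$$\sum_{z\le u+j\sqrt c}\theta_z\le Kj^3\qquad(j\ge1).\tag{14}$$
Let $x_0$ be a large constant.

*Case $x\le x_0$.* By Cauchy–Schwarz, (5) and (14),
$$cD^2/a\le c\,\mathbb E[T^2\theta_Z]\le K\sqrt c\sum_{j\ge1}j^3e^{-|j-x|}\le K\sqrt c\,e^{-|x|}.$$

*Case $x>x_0$.* Put $y=y_{\lceil cp\rceil}$ and $\rho=\sqrt c\,y=\Theta(x^{1/2}+x^2/\sqrt c)$. By (12), $a\ge y/3-K/\sqrt c\ge y/4$ if $x_0$ is large enough. On the interval $\mathcal I=\{z:|z-cp|\le x\sqrt c/2\}$ we have
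$$y_z=\Theta(y),\qquad|\nabla y_z|\le\frac{Ky}{x\sqrt c}.$$
Since $\sum f_z=0$, we can write $D=\sum f_z(\theta_z-y)$. By (5) and (14), the terms outside $\mathcal I$ contribute $O(e^{-x/2}/\sqrt c)=O(1/(\rho\sqrt c))$. The boundary terms in the summations by parts below are also $O(1/(\rho\sqrt c))$. Next, $\sum_{\mathcal I}f_z(y_z-y)=O(y/x)$.

This leaves $\sum_{\mathcal I}f_z(\theta_z-y_z)$. Up to boundary terms it equals $-\sum_{\mathcal I}v_z\nabla f_z$, where $v_z=\frac12-\{S_z\}$. The bounded function $\Gamma(s)=\frac12\{s\}(1-\{s\})$ is a primitive of $\frac12-\{s\}$. Integrating over $[S_z,S_{z+1}]$ gives
$$v_z=\frac{\Gamma(S_{z+1})-\Gamma(S_z)}{y_{z+1}}+O(y_{z+1}+\theta_{z+1}).$$
Any $\sqrt c$ consecutive indices in $\mathcal I$ contain $O(\rho)$ ones of $\theta$, so by (5) the error term contributes $O(\rho/c)=O(y/\sqrt c)$. After a second summation by parts, the main term contributes at most
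$$K\sum_{\mathcal I}\left(\frac{|\nabla^2f_z|}y+\frac{|\nabla f_z|}{yx\sqrt c}\right)\le\frac K{cy}=\frac K{\rho\sqrt c}.$$
Altogether $\sqrt c\,|D|\le K(\rho/x+1/\rho+y)$. Therefore
$$\frac{cD^2}a\le K\left(\frac{\sqrt c\,\rho}{x^2}+\frac{\sqrt c}{\rho^3}+y\right)\le K\left(1+\sqrt c\,x^{-3/2}\right),$$
which is (13). ∎

### C. Group testing

For fixed $c$ and $n\to\infty$, separate decoding of items succeeds with $(1+o(1))(\ln n)/I^s$ tests [8]; see [9, Eq. (12)]. Taking $m=1$ in Proposition 1 gives the following.

**Corollary 1.** *Let $n\to\infty$ first and then $c\to\infty$. Every known noiseless model $\theta\in\mathcal P_1$ admits simple decoding with*
$$\ell\le\left(\tfrac12e\sqrt{2\pi}+o(1)\right)c^{3/2}\ln n\approx3.41\,c^{3/2}\ln n$$
*tests. For some noiseless models, $(\ln n)/C^s(\theta)$ is asymptotically equal to this bound.*

By [1, Lemma 1], joint decoders need only about $c\log_2n$ tests for these same models.

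## III. Joint capacities

For joint decoders we use
$$cI^j=h(a)-\mathbb Eh(\theta_Z)=\min_r\mathbb E\,d(\theta_Z\|r).\tag{15}$$
The relevant constant is the capacity of the Z-channel with output probabilities $0$ and $1/m$,
$$\zeta_m=\max_{a}\left[h(a)-m\,h(\tfrac1m)\,a\right]=\ln\left(1+\tfrac1m\left(1-\tfrac1m\right)^{m-1}\right).$$
We have $\zeta_1=\ln2$, $\zeta_2=\ln\frac54$, $\zeta_m\ge1/(4m)$, and $\zeta_m\sim1/(em)$ for large $m$.

### A. Known attacks

**Proposition 3.** *For all $c$ and $m$, every $\theta\in\mathcal P_m$ satisfies $C^j(\theta)\ge\zeta_m/c$. For any sequence $m=m(c)$,*
$$\min_{\theta\in\mathcal P_m}C^j(\theta)\sim\max\left\{\frac{\zeta_m}c,\ \frac1{2c^2}\right\},$$
*and this value is asymptotically attained by monotone attacks.*

*Proof.* Each $\theta_z$ is 0 or at least $1/m$. By concavity $h(\theta_z)\le m\,h(\frac1m)\theta_z$, so $cI^j\ge h(a)-m\,h(\frac1m)a$. As $p$ varies, $a$ takes all values in $(0,1)$, which proves the first claim. Lemma 2 and $C^j\ge C^s$ complete the lower bound.

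For the upper bound, take the profile of Section II-A2 with $\Lambda=1+\varepsilon$, and let $\theta_z$ be a multiple of $1/m$ nearest to $y_z$. Ties may be broken arbitrarily, so we may again assume $p\in[\delta,\frac12]$. Put $m'=\min\{m,c\}$. Since $\max\{\zeta_m,\frac1{2c}\}\ge\frac1{4m'}$, it suffices to show that
$$cI^j\le\max\left\{\zeta_m,\ \frac{(1+\varepsilon)^4}{2c}\right\}+o(1/m').$$
We may assume $m'y\to\rho\in[0,\infty]$.

*Case $\rho=\infty$.* Then (7) applies, and $1/m=o(\sqrt{y/m'})$. So locally
$$\theta_z-y=\Lambda\gamma\sqrt{y(1-y)/c}\;t_z+o\big(\sqrt{y/m'}\big),$$
which is $o(y)$. For all $z$ we have $|\theta_z-y|\le K\sqrt{y/m'}\,(1+t_z^2)$. Taking $r=y$ in (15), and using (2) and dominated convergence, we get $cI^j\le\Lambda^2\gamma^2/(2c)+o(1/m')$.

*Case $\rho<\infty$.* Either $m'$ is bounded and $m'/W^2\to0$, or $m'\to\infty$ and $\gamma\to0$ by (8). In both cases (6) shows that $m'y_z\to\rho$ locally, and that $m'\theta_z\le K(1+t_z^2)$ always.

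If $m/c\to\infty$, then $c\theta_z\to\rho$ locally. Taking $r=(\rho+\eta)/c$ and using (2) gives $c^2I^j\le\eta+o(1)$ for every $\eta>0$.

Otherwise we may assume that $m/c$ has a finite limit, so that $my_z$ converges locally to a constant. There is then a fixed integer $0\le j<m$ such that, locally and for large $c$, $\theta_z\in\{\frac jm,\frac{j+1}m\}$.

Consider the binary channel with output probabilities $x$ and $x+\frac1m$. Its capacity is convex in $x\in[0,1-\frac1m]$ and equals $\zeta_m$ at both ends, so it is at most $\zeta_m$. Let $r$ be the capacity-achieving output probability for $x=j/m$. Then $d(\theta_z\|r)\le\zeta_m$ locally. Moreover,
$$\left|\ln\tfrac{1-r}r\right|=m\left|h(\tfrac{j+1}m)-h(\tfrac jm)\right|\le m\,h(\tfrac1m)\le\ln(em),$$
so $r(1-r)\ge1/(Km)$. As $r\le(j+1)/m$, (2) gives $d(\theta_z\|r)\le K(1+t_z^4)/m$ for all $z$. Dominated convergence in (15) yields $cI^j\le\zeta_m+o(1/m)$. ∎

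For $m=1$ we recover the value in [1, Lemma 1]. For $m=2$ the minimum is $\log_2(5/4)/c$ bits, which is the joint capacity of the coin-flip attack found in [1]. That attack is therefore an asymptotically optimal use of one coin against joint decoders. For large $m$ the two terms in the maximum cross at $m\sim2c/e$, and beyond this point more randomness does not change the leading term.

The interleaving attack, which lies in $\mathcal P_c$, does not itself attain the minimum. At $p=1/c$ it has $c^2I^j\to\mathbb E[Z\ln Z]\approx0.57$, where $Z$ is Poisson with mean 1. The constant $\frac12$ quoted for it in [1, Section III-A1] holds for fixed $p$, but not after maximizing over $p$. It was already observed in [7] that its best bias moves away from $\frac12$.

### B. Unknown attacks

**Proposition 4.** *We have $C^j(\mathcal P_1)=\Theta(c^{-3/2})$.*

*Proof.* For deterministic attacks, $cI^j=h(a)$. Also $|D|=|\mathbb E[T(\theta_Z-\frac12)]|\le\frac12$, so $|da/d\tau|\le\sqrt c/2$. The arcsine encoder therefore achieves
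$$\frac1{\pi c}\int_0^\pi h(a)\,d\tau\ge\frac2{\pi c^{3/2}}\int_0^1h(a)\,da=\frac1{\pi c^{3/2}}.$$

Conversely, consider the threshold attacks $\theta_z=\mathbf 1\{z\ge u\}$ for $1\le u\le c$. By Hoeffding's inequality,
$$h(a)\le2\sqrt{\min\{a,1-a\}}\le2e^{-(u-cp)^2/c}.$$
For every $p$ the average over $u$ is $O(c^{-1/2})$. So against every encoder some threshold has payoff $O(c^{-3/2})$. ∎

### C. The largest gap

Propositions 1 and 3 show that joint decoding can gain a factor of order $\sqrt c$ on a deterministic channel. A channel that is deterministic only near $c/2$ gives a still larger gain.

**Proposition 5.** *We have*
$$\max_{\theta\in\mathcal P_{\rm mark}}\frac{C^j(\theta)}{C^s(\theta)}\sim2c\ln2.$$

*Proof.* The upper bound follows from $C^j\le(\ln2)/c$ and Lemma 2. For the lower bound, take
$$\theta_z=\frac zc+(-1)^zw_z,\qquad w_z=\max\left\{0,\ \tfrac12-2\left|\tfrac zc-\tfrac12\right|\right\}.$$
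This lies in $\mathcal P_{\rm mark}$, because $w_z\le\min\{\frac zc,1-\frac zc\}$.

Every finitely supported sequence $v$ satisfies $|\sum(-1)^zv_z|\le\sum|\nabla^iv_z|$. We apply this to $v=wb$ with $i=1$, and to $v=wf$ with $i=2$. Both $\max|\nabla w_z|$ and $\sum|\nabla^2w_z|$ are $O(1/c)$. So for $p\in[\frac18,\frac78]$, (5) gives
$$a=p+O(c^{-1/2}),\qquad D=\sigma/c+O(1/c).$$
By (4), $I^s\sim1/(2c^2)$ on this range.

For $p\le\frac18$, the numbers $a_0$ and $a_1$ are exponentially close to those of the interleaving attack, and hence so is $I^s=h(a)-ph(a_1)-qh(a_0)$. The interleaving attack has $a=p$ and $\Delta=1/c$. In (2) we then have $\xi(1-\xi)\ge pq(1-\frac1c)$, so its payoff is at most $1/(2c(c-1))$. The range $p\ge\frac78$ is analogous. Thus $C^s(\theta)\sim1/(2c^2)$.

At $p=\frac12$ we have $a\to\frac12$, and $h(\theta_Z)\to0$ in probability. By (15), $C^j(\theta)\sim(\ln2)/c$. ∎

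## IV. Discussion

In this model, with the attack known to the distributor, forcing a quadratic code length takes $\frac12\log_2c-O(1)$ coins per position against simple decoders and $\log_2c-O(1)$ coins against joint decoders. Well below these thresholds, each further coin roughly doubles the code length. The factor two between the thresholds has a simple explanation. A simple decoder sees $\theta$ only through a binomial average over about $\sqrt c$ entries, so sparse spikes can imitate small probabilities. A joint decoder sees the entries themselves.

The standard attacks give little indication of these extremes. Among the five attacks in [1], the largest ratio of joint to simple capacity is $\pi\ln2\approx2.18$, while the true maximum grows linearly in $c$. Likewise, the two decoders have the same asymptotic capacity against unknown attacks from $\mathcal P_{\rm mark}$, but differ by a factor of order $\sqrt c$ against unknown deterministic attacks.

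For deterministic attacks the games also have no saddle point when $c$ is large. For both decoders, the min-max value exceeds the max-min value by a factor of order $\sqrt c$.

## V. Open problems

### A. Unknown attacks

Propositions 2 and 4 give orders of magnitude only. What are the leading constants, and how does $C^j(\mathcal P_m)$ pass from order $c^{-3/2}$ to order $c^{-2}$ as $m$ grows?

### B. Monotone channels

Our extremal attacks against joint decoders are monotone, but the sigma-delta attacks are in general not. What is the smallest simple capacity of a monotone channel in $\mathcal P_m$, including its leading constant?

### C. Larger alphabets

Over a larger alphabet, Lemma 3 would become a question about point configurations in several dimensions. It would be interesting to know whether a single spike still determines the constant.
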